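# SHARP BOUNDS FOR THE INCREMENTAL APPROXIMATION OF OPTIMAL ALLOCATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An incremental allocation gives effort to one cell at a time in portions of a fixed size Δ. We study how much this restriction adds to the least mean cost, assuming that this cost is finite and that marginal costs lie between positive constants $k$ and $K$. For $J<\infty$ cells with diminishing returns, Stone bounded the penalty by $2(J+1)K\Delta$. We show that the exact worst case is $(J-1)K\Delta$, with or without diminishing returns. We also find the exact worst case when the rates of return decay no faster than given exponentials; it is of order $\Delta^2$ as $\Delta\to0$. For countably many cells with probabilities $p_1\ge p_2\ge\cdots$, the penalty tends to zero if and only if $\sum jp_j<\infty$. It is then $o(\Delta^{1/2})$, and the exponent cannot be raised. For search without false targets and with exponential detection functions of rates at most $\alpha$, the least mean time grows by a factor of at most $(\alpha\Delta/2)\coth(\alpha\Delta/2)$. This is the best factor valid for all numbers of cells.

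## 1. INTRODUCTION

An optimal search plan usually asks for effort in many cells at once, whereas a searcher works in one cell at a time and stays there for some minimum period. We first recall what is known about the price of this restriction.

Optimal plans for divisible effort go back to Koopman [5]. When effort comes in indivisible looks, their best order is given by the ratio rule of Blackwell (see [7]) and Black [1], which Wegener [11] extended to general costs and detection probabilities. Stone [9] bounded the extra mean cost of working in increments of size Δ; see also the book [10]. Proximity theorems such as Hochbaum's [4] compare discrete and continuous optima at one fixed budget. In queueing, Scully and Harchol-Balter [8] give a rule of thumb for spacing the points at which a job may be interrupted, and Gast, Gaujal and Obrecht [3] estimate the loss to first order in the spacing. For the allocation problem, the bounds of [9] are the best we know of.

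Those bounds are linear in Δ however smooth the problem is, and they require diminishing returns and finitely many cells. We determine the exact worst case, show that smooth problems have a quadratic penalty, and remove both requirements.

Number the cells $j=1,2,\ldots$, and let $J\le\infty$ be their number. Effort $z\ge0$ in cell $j$ has effectiveness $e_j(z)$ and cost $c_j(z)$, where $e_j(0)=c_j(0)=0$. We assume throughout that

(1.1)
(a) $e_j$ is continuous and nondecreasing with limit $p_j>0$, where $\sum p_j=1$ and $p_1\ge p_2\ge\cdots$;
(b) $c_j'$ is continuous and $0<k\le c_j'\le K<\infty$.

Where it exists, $r_j=e_j'/c_j'$ is the *rate of return*. A problem is *regular* if every $r_j$ is positive, continuous and strictly decreasing, as is assumed in [9].

An *allocation* $q$ is a family of continuous nondecreasing functions $q_j\ge0$ with $\sum q_j(s)=s$ for $s\ge0$. With $E(s)=\sum e_j(q_j(s))$ and $C(s)=\sum c_j(q_j(s))$, its *mean cost* is

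$$\mu(q)=\int_0^\infty[1-E(s)]\,dC(s).$$

This equals $\int C\,dE$ if $E(s)\to1$, and is infinite otherwise. Let $\mu^*=\inf_q\mu(q)$.

An allocation is *incremental* if only one $q_j$ increases on each interval $[n\Delta,(n+1)\Delta]$. Let $\bar\mu_\Delta$ be the least mean cost of an incremental allocation. We call $\bar\mu_\Delta-\mu^*$ the *penalty*, and the multiples of Δ *grid points*.

Stone's *Δ allocation* gives each increment to a cell whose current rate of return is highest. Its mean cost $\mu_\Delta$ is at least $\bar\mu_\Delta$. Theorem 3.2 of [9] states that for regular problems with $J<\infty$,

$$\mu_\Delta\le\mu^*+2(J+1)K\Delta. \tag{1.2}$$

When $c_j(z)=z$, Theorem 3.3 of [9] lowers the last term to $(J+1)\Delta$.

We say that cell $j$ has *decay bound* $\alpha_j\in(0,\infty)$ if $e_j'$ is continuous and $\exp(\alpha_jz)r_j(z)$ is nondecreasing. By convention every cell has decay bound $\infty$. Any number larger than a decay bound is again one. Define $\varphi(\infty)=1$ and

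$$\varphi(t)=\frac{y-1-\log y}{t},\qquad\text{where } y=\frac{t}{1-e^{-t}},\quad 0<t<\infty. \tag{1.3}$$

We shall see that $\varphi(t)\le\min(1,t/8)$.

Section 2 describes a best incremental allocation and computes its mean cost. In Section 3 we suppose that $\mu^*<\infty$ and prove, without regularity, that

$$\bar\mu_\Delta-\mu^*\le K\Delta\sum(1-p_j)\,\varphi(\alpha_j\Delta)\le(J-1)K\Delta \tag{1.4}$$

and

$$\sqrt{\bar\mu_\Delta}\le\sqrt{\mu^*}+\sqrt{K\Delta G},\qquad\text{where } G=\sum\left(j-\tfrac12\right)p_j. \tag{1.5}$$

The number $G+\frac12$ is the mean number of guesses needed to name a cell drawn from $(p_j)$; see Massey [6]. We show that the penalty tends to zero exactly when $G<\infty$. Under the hypotheses of (1.2), we show that Stone's own rule also obeys the bound $(J-1)K\Delta$. The section ends with the asymptotic size of the penalty in smooth regular problems with finitely many cells.

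Section 4 treats search plans and gives a sharp relative bound for exponential detection without false targets. Section 5 shows that for $J<\infty$ the first bound in (1.4) is the exact worst case for every choice of $p_j,\alpha_j,K$ and Δ, even among regular problems. It also shows that (1.5) is asymptotically attained.

## 2. MEAN COST OF OPTIMAL ALLOCATIONS

This section collects tools which are in substance known. The Lagrangian maximization below underlies Theorem 2.1 of [9], and the block rule is the ratio rule of [1], [7] and [11]. The representation of a scheduling cost by an $L^2$ norm, and its use with the Cauchy–Schwarz inequality, appear in Cole et al. [2, Section 3]. We give proofs in the generality we need.

For $\lambda>0$ let

$$H_j(\lambda)=\max_{z\ge0}\,[e_j(z)-\lambda c_j(z)],\qquad \bar H_j(\lambda)=\max_{n=0,1,\ldots}[e_j(n\Delta)-\lambda c_j(n\Delta)].$$

Both functions are convex and decrease from $p_j$ to $0$. Let $N_j$ and $\bar N_j$ be the negatives of their right derivatives. These are nonnegative, nonincreasing and right continuous, and each has integral $p_j$. Each equals the cost of the corresponding maximizer whenever that maximizer is unique, which is the case for almost every $\lambda$. In a regular problem $N_j(\lambda)=c_j(z_j(\lambda))$, where $z_j$ is the inverse of $r_j$, extended by $0$ for $\lambda\ge r_j(0)$.

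Write $\langle f,h\rangle=\int_0^\infty fh\,d\lambda$ and $\|f\|^2=\langle f,f\rangle$. Put

$$N=\sum N_j,\qquad m_j=\int_0^\infty(p_j-e_j)\,dc_j,\qquad M=\sum m_j+\sum_{i<j}\langle N_i,N_j\rangle .$$

For an allocation $q$ let $x_j(s)=c_j(q_j(s))$, and for $i\ne j$ let

$$X_{ij}(q)=\int_0^\infty[p_j-e_j(q_j)]\,dx_i+\int_0^\infty[p_i-e_i(q_i)]\,dx_j .$$

Say that $q$ *exhausts* cell $j$ if $e_j(q_j(s))\to p_j$. Since $C(s)\ge ks$, an allocation of finite mean cost exhausts every cell. For any $q$ which exhausts every cell, expanding $(1-E)\,dC$ gives

$$\mu(q)=\sum m_j+\sum_{i<j}X_{ij}(q). \tag{2.1}$$

**LEMMA 2.1:** If $q$ exhausts cells $i$ and $j$, then $X_{ij}(q)\ge\langle N_i,N_j\rangle$. If $q$ is also incremental, then $X_{ij}(q)\ge\langle\bar N_i,\bar N_j\rangle$.

**PROOF:** For every $l>0$,

$$p_j-e_j(z)\ge p_j-H_j(l)-lc_j(z)=\int_0^l[N_j(\lambda)-c_j(z)]\,d\lambda .$$

The integrand is nonincreasing, so taking the supremum over $l$ gives

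$$p_j-e_j(z)\ge\int_0^\infty[N_j(\lambda)-c_j(z)]^+\,d\lambda. \tag{2.2}$$

Fix $\lambda$ and let $u_j(s)=[N_j(\lambda)-x_j(s)]^+$. Because $q$ exhausts cell $j$, (2.2) and the monotonicity of $N_j$ show that $u_j(s)\to0$. Also $dx_j\ge-du_j$, and the same facts hold for cell $i$. Hence

$$\int_0^\infty(u_j\,dx_i+u_i\,dx_j)\ge-\int_0^\infty d(u_iu_j)=N_i(\lambda)N_j(\lambda).$$

Integrating over $\lambda$ and using (2.2) gives the first assertion.

At grid points $z$, (2.2) holds with $\bar N_j$ in place of $N_j$. If $q$ is incremental, then $q_j(s)$ is a grid point whenever another cell is receiving effort, and also whenever $s$ is a grid point. The same argument therefore gives the second assertion. ∎

Form the least concave majorant of the points $(c_j(n\Delta),e_j(n\Delta))$, $n\ge0$. Each maximal edge of positive slope covers finitely many increments of cell $j$, which we call a *block*. The blocks of cell $j$ have total effectiveness $p_j$, and $\bar N_j(\lambda)$ is the total cost of those whose slope exceeds $\lambda$.

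A block of slope above $\lambda$ has effectiveness above $\lambda k\Delta$, so all the cells together contain only finitely many such blocks. We may therefore allocate the blocks one after another in nonincreasing order of slope. If the list ends, further increments are placed arbitrarily. We call this the *block rule*. In a regular problem every block is a single increment, and the rule chooses the cell whose next increment has the highest ratio of effectiveness to cost.

**THEOREM 2.2:** Under (1.1),

$$\mu^*\ge M\ge\tfrac12\|N\|^2. \tag{2.3}$$

The block rule is optimal among incremental allocations, and

$$\bar\mu_\Delta=\sum m_j+\sum_{i<j}\langle\bar N_i,\bar N_j\rangle. \tag{2.4}$$

**PROOF:** By (2.1) and Lemma 2.1, $\mu^*\ge M$, and no incremental allocation costs less than the right side of (2.4). Integrating (2.2) with respect to $c_j$ gives $m_j\ge\frac12\|N_j\|^2$, which completes (2.3).

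The block rule exhausts every cell. Take a block of cell $i$ and a block of cell $j$, with costs $\gamma,\gamma'$ and slopes $\rho,\rho'$. They contribute to $X_{ij}$ the cost of the earlier block times the effectiveness of the later one, which is $\gamma\gamma'\min(\rho,\rho')$. The sum over all such pairs is $\langle\bar N_i,\bar N_j\rangle$. ∎

## 3. APPROXIMATION BY INCREMENTAL ALLOCATIONS

The penalty is controlled by the functions

$$g_j(\lambda)=H_j(\lambda)-\bar H_j(\lambda)=\int_0^\lambda(\bar N_j-N_j).$$

Let $\alpha_j\le\infty$ be a decay bound for cell $j$, and put $\omega_j=K\Delta\varphi(\alpha_j\Delta)$.

**LEMMA 3.1:** We have $0\le g_j(\lambda)\le\min(p_j,\omega_j\lambda)$. Moreover $\varphi(t)\le\min(1,t/8)$.

**PROOF:** Since $0\le\bar H_j\le H_j\le p_j$, we have $0\le g_j\le p_j$. Let $z$ maximize $e_j-\lambda c_j$. If $z$ is a grid point, then $g_j(\lambda)=0$. Otherwise write $z=n\Delta+a$ with $0<a<\Delta$. Rounding $z$ up loses at most $\lambda K\Delta$, which settles the case $\alpha_j=\infty$.

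Suppose $\alpha=\alpha_j<\infty$. Then $r_j(z)=\lambda$, so $r_j(z-u)\le\lambda e^{\alpha u}$ and $r_j(z+u)\ge\lambda e^{-\alpha u}$ for $u\ge 0$. Since $(e_j-\lambda c_j)'=(r_j-\lambda)c_j'$, rounding down and rounding up lose at most

$$\lambda K\int_0^a(e^{\alpha u}-1)\,du\qquad\text{and}\qquad\lambda K\int_0^{\Delta-a}(1-e^{-\alpha u})\,du, \tag{3.1}$$

respectively. The first quantity increases with $a$ and the second decreases. They agree when $e^{\alpha a}=\alpha\Delta/(1-e^{-\alpha\Delta})$, and their common value is $\lambda K\Delta\varphi(\alpha\Delta)$. Thus one of them is at most $\omega_j\lambda$.

The second integral in (3.1) also shows that $\varphi\le1$. Finally, with $\theta=t/2$,

$$t\varphi(t)=(\theta\coth\theta-1)+\log\frac{\sinh\theta}{\theta}\le\frac{\theta^2}{3}+\frac{\theta^2}{6}=\frac{t^2}{8}.\qquad∎$$

Let $f$ be nonincreasing and right continuous on $(0,\infty)$, with limit $0$ at infinity. For $h\ge0$, Tonelli's theorem gives $\langle h,f\rangle=\int\bigl(\int_0^\lambda h\bigr)\,d(-f)(\lambda)$. This is the identity behind Hardy's lemma on decreasing weights. In particular,

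$$\langle\bar N_j,f\rangle=\langle N_j,f\rangle+\int g_j\,d(-f). \tag{3.2}$$

Let $\nu_j$ and $\bar\nu_j$ be the measures $-dN_j$ and $-d\bar N_j$. Then $\int\lambda\,d\nu_j=\int\lambda\,d\bar\nu_j=p_j$. Applying (3.2) twice to each inner product in (2.4), we obtain

$$\bar\mu_\Delta=M+\sum_{i<j}D_{ij},\qquad D_{ij}=\int g_i\,d\bar\nu_j+\int g_j\,d\nu_i\ge0 . \tag{3.3}$$

If $\mu^*<\infty$, then $D_{ij}=\langle\bar N_i,\bar N_j\rangle-\langle N_i,N_j\rangle=D_{ji}$. We can now prove the main theorem.

**THEOREM 3.2:** Assume (1.1), $J\le\infty$ and $\mu^*<\infty$. Let the cells have decay bounds $\alpha_j\le\infty$, and put $\alpha=\sup\alpha_j$ and $\omega=K\Delta\varphi(\alpha\Delta)$. Then

$$\bar\mu_\Delta-\mu^*\le K\Delta\sum(1-p_j)\varphi(\alpha_j\Delta)\le\min\Bigl\{(J-1)K\Delta,\ \frac{K\Delta^2}{8}\sum(1-p_j)\alpha_j\Bigr\} \tag{3.4}$$

and

$$\sqrt{\bar\mu_\Delta}\le\sqrt{\mu^*}+\sqrt{\omega G}. \tag{3.5}$$

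If $\alpha<\infty$ and $w=\alpha\omega/k$, so that $w\le(K/k)\min(\alpha\Delta,\alpha^2\Delta^2/8)$, then also

$$\bar\mu_\Delta\le\Bigl(1+\frac{\min(w,\sqrt w)}{\sqrt2}\Bigr)^2\mu^*. \tag{3.6}$$

**PROOF:** Lemma 3.1 gives $D_{ij}\le\omega_ip_j+\omega_jp_i$. Summing over $i<j$ and using $M\le\mu^*$ gives (3.4).

Next let $\beta\in(0,1]$ be such that $g_j(\lambda)\le\min(\beta p_j,\omega\lambda)$ for all $j$ and $\lambda$. By Lemma 3.1, applied with the decay bound $\alpha$, we may always take $\beta=1$. Let $V_j$ equal $\omega$ on $(0,\beta p_j/\omega)$ and $0$ elsewhere, and let $V=\sum V_j$. Then $g_j(\lambda)\le\int_0^\lambda V_j$, so (3.2) gives $\langle\bar N_j,f\rangle\le\langle N_j+V_j,f\rangle$. Using this twice,

$$\langle\bar N_i,\bar N_j\rangle\le\langle N_i+V_i,\bar N_j\rangle\le\langle N_i+V_i,N_j+V_j\rangle .$$

Substitution in (2.4) yields

$$\bar\mu_\Delta\le M+\langle N,V\rangle+\tfrac12\|V\|^2. \tag{3.7}$$

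Now $\|V\|^2=\beta\omega\sum_{i,j}\min(p_i,p_j)=2\beta\omega G$, and $\|N\|^2\le2\mu^*$ by (2.3). The Cauchy–Schwarz inequality therefore gives

$$\sqrt{\bar\mu_\Delta}\le\sqrt{\mu^*}+\sqrt{\beta\omega G}. \tag{3.8}$$

With $\beta=1$ this is (3.5).

Suppose finally that $\alpha<\infty$. Then

$$p_j-e_j(z)=\int_z^\infty r_j\,dc_j\ge\frac k\alpha\,r_j(z). \tag{3.9}$$

Hence $r_j\le\alpha p_j/k$, so $H_j$ and $g_j$ vanish for $\lambda\ge\alpha p_j/k$. It follows that $g_j\le wp_j$, and we may take $\beta=\min(1,w)$.

By (3.9), $(p_j-e_j)\exp(\alpha c_j/k)$ is nondecreasing, so $e_j\le p_j[1-\exp(-\alpha c_j/k)]$. Replacing every $e_j$ by this upper bound does not increase the mean cost of any allocation. In the new problem $N_j$ becomes $\tilde N_j=(k/\alpha)\log^+(\alpha p_j/(k\lambda))$. Since $\int_0^\Lambda\log^2(\Lambda/\lambda)\,d\lambda=2\Lambda$, we have $\langle\tilde N_i,\tilde N_j\rangle\ge(2k/\alpha)\min(p_i,p_j)$. Thus (2.3) gives $\mu^*\ge2kG/\alpha$. Consequently $\beta\omega G\le\beta w\mu^*/2$, and (3.6) follows from (3.8). ∎

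The next theorem decides when a problem with infinitely many cells can be approximated.

**THEOREM 3.3:** Assume (1.1) and $\mu^*<\infty$. If $G=\infty$, then $\bar\mu_\Delta=\infty$ for every Δ. If $G<\infty$, then $\bar\mu_\Delta-\mu^*=o(\sqrt\Delta)$ as $\Delta\to0$, and for every Δ,

$$\bar\mu_\Delta-\mu^*=\sum_{i<j}D_{ij}. \tag{3.10}$$

**PROOF:** During the $n$th increment at most $n$ cells have received effort, so $1-E\ge\sum_{j>n}p_j$. Summing over $n$ gives $\bar\mu_\Delta\ge k\Delta(G-\frac12)$, which proves the first assertion.

Let $G<\infty$, and use (3.7) with $\alpha=\infty$, $\omega=K\Delta$ and $\beta=1$. Then $V(\lambda)=\omega h(\omega\lambda)$, where $h(u)$ is the number of $j$ with $p_j>u$, and $\|h\|^2=2G$. Splitting the integral at $\lambda=\omega^{-1/2}$ and applying the Cauchy–Schwarz inequality to each part,

$$\frac{\langle N,V\rangle}{\sqrt\omega}\le\|N\|\Bigl(\int_0^{\sqrt\omega}h^2\Bigr)^{1/2}+\|h\|\Bigl(\int_{1/\sqrt\omega}^\infty N^2\Bigr)^{1/2}.$$

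The right side tends to zero, because $N$ and $h$ are square integrable and do not depend on Δ. Also $\|V\|^2=2\omega G$. Therefore

$$M\le\mu^*\le\bar\mu_\Delta\le M+o(\sqrt\Delta).$$

This gives the rate and shows that $M=\mu^*$, so (3.10) follows from (3.3). ∎

We now return to Stone's rule and sharpen (1.2) under its original hypotheses. Let $\psi(t)=1-(1-e^{-t})/t$ and $\psi(\infty)=1$, so that $\psi(t)\le\min(1,t/2)$.

**THEOREM 3.4:** In a regular problem with $J<\infty$, $\mu^*<\infty$ and decay bounds $\alpha_j\le\infty$, every Δ allocation satisfies

$$\mu_\Delta-\mu^*\le K\Delta\sum(1-p_j)\psi(\alpha_j\Delta)\le(J-1)K\Delta .$$

**PROOF:** Some cell receives infinitely many increments, and its rate of return tends to zero. Since all rates are positive, every cell receives infinitely many increments.

For effort levels $z$ in cell $i$ and $v$ in cell $j$, consider the rate of return at whichever level is reached later. Its integral with respect to $dc_i(z)\,dc_j(v)$ is $X_{ij}$. The integral of $\min(r_i(z),r_j(v))$ is $\langle N_i,N_j\rangle$. The difference is therefore the integral of the positive part of the later rate minus the earlier rate.

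Fix $v$ and put $\lambda=r_j(v)$. Let $[a,a+\Delta]$ be the last increment of cell $i$ allocated before $v$ is reached, if there is one. When it was chosen, $r_i(a)$ was at least the current rate in cell $j$, so $r_i(a)\ge\lambda$. Thus $r_i\ge\lambda$ on $[0,a]$, and $r_i(a+u)\ge\lambda e^{-\alpha_iu}$ for $u>0$. Hence

$$\int_0^{a+\Delta}(\lambda-r_i)^+\,dc_i\le\lambda K\int_0^\Delta(1-e^{-\alpha_iu})\,du=r_j(v)K\Delta\psi(\alpha_i\Delta).$$

Integration with respect to $dc_j(v)$ gives at most $p_jK\Delta\psi(\alpha_i\Delta)$. Sum over the ordered pairs $i\ne j$, and use (2.1) and (2.3). ∎

For a fixed smooth problem, the order $\Delta^2$ in (3.4) is exact. In the next theorem and its proof, $r_j'$ and $c_j'$ are evaluated at $z_j(\lambda)$ whenever they appear as functions of $\lambda$, and $\Lambda_{ij}=\min(r_i(0),r_j(0))$.

**THEOREM 3.5:** Consider a regular problem with $2\le J<\infty$ and $\mu^*<\infty$. Suppose that each $r_j'$ is continuous and that $0<-r_j'(z)\le\alpha_jr_j(z)$, with $\alpha_j<\infty$. Let

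$$\kappa=\frac1{24}\sum_{i<j}\int_0^{\Lambda_{ij}}c_i'c_j'\Bigl(\frac{r_i'}{r_j'}+\frac{r_j'}{r_i'}\Bigr)d\lambda .$$

Then $0<\kappa<\infty$, and the lower and upper limits of $(\bar\mu_\Delta-\mu^*)/\Delta^2$ as $\Delta\to0$ lie in $[\kappa/2,2\kappa]$. If, for all $i<j$, the ratio $r_i'/r_j'$ is irrational for almost every $\lambda<\Lambda_{ij}$, then the limit exists and equals $\kappa$.

**PROOF:** Let $\sigma_j(\lambda)\in[-\frac12,\frac12]$ be the integer nearest to $z_j(\lambda)/\Delta$, minus $z_j(\lambda)/\Delta$. We first find the limiting distribution of $\sigma_j$.

Suppose $f$ is continuously differentiable on an open interval, $f'\ne0$ almost everywhere, and $h$ is integrable. Then $\int h\exp(2\pi\mathrm{i}f/\Delta)\,d\lambda\to0$. To see this, change variables on each component of $\{f'\ne0\}$ and apply the Riemann–Lebesgue lemma. Since $z_j'=1/r_j'$, Weyl's criterion shows that $\sigma_j$ becomes uniformly distributed under every integrable weight on $(0,r_j(0))$. Under the irrationality hypothesis we may take for $f$ any nonzero integer combination of $z_i$ and $z_j$. In that case $(\sigma_i,\sigma_j)$ becomes uniform on the square, under every integrable weight on $(0,\Lambda_{ij})$.

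The function $e_j-\lambda c_j$ increases up to $z_j(\lambda)$ and decreases afterwards, so a best grid point is adjacent to $z_j(\lambda)$. Hence

$$|g_j'|=|\bar N_j-N_j|\le K\Delta\ \text{ a.e.},\qquad g_j(\lambda)=0\ \text{ for }\lambda\ge r_j(0). \tag{3.11}$$

This holds in every regular problem. For fixed $\lambda<r_j(0)$, moving from $z_j$ to $z_j+u$ loses $\frac12|r_j'|c_j'u^2(1+o(1))$. Therefore

$$g_j/\Delta^2-\tfrac12|r_j'|c_j'\sigma_j^2\to0\quad\text{pointwise}. \tag{3.12}$$

For fixed $\lambda$, fixed $\eta>0$ and small Δ, the same expansion shows that the nearest grid point is the unique best one whenever $|\sigma_j|\le\frac12-\eta$. The measure of the set where $|\sigma_j|>\frac12-\eta$ tends to $2\eta r_j(0)$. Thus

$$g_j'/\Delta-c_j'\sigma_j\to0\quad\text{in measure on }(0,r_j(0)). \tag{3.13}$$

Put $A_{ij}=\int g_i\,d\nu_j+\int g_j\,d\nu_i$. Both terms in (3.12) are at most $K\alpha_j\lambda/8$, which is integrable with respect to $\nu_i$. Also $d\nu_i=(c_i'/|r_i'|)\,d\lambda$ on $(0,r_i(0))$, and the limiting mean of $\sigma_j^2$ is $1/12$. Dominated convergence now shows that $\kappa$ is finite and that

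$$\Delta^{-2}\sum_{i<j}A_{ij}\to\kappa .$$

Clearly $\kappa>0$. By (3.3), $2D_{ij}=D_{ij}+D_{ji}\ge A_{ij}$. With (3.10) this gives the lower bound $\kappa/2$.

Expanding $\bar N_j=N_j+g_j'$ and using (3.2), we also have $D_{ij}=A_{ij}+\langle g_i',g_j'\rangle$. By (3.11) and (3.13),

$$\Delta^{-2}\langle g_i',g_j'\rangle=\int_0^{\Lambda_{ij}}c_i'c_j'\sigma_i\sigma_j\,d\lambda+o(1).$$

Under the irrationality hypothesis this tends to zero. In every case $\sigma_i\sigma_j\le\frac12(\sigma_i^2+\sigma_j^2)$, so its upper limit is at most $\frac1{12}\int_0^{\Lambda_{ij}}c_i'c_j'\,d\lambda$. These numbers sum to at most $\kappa$, since $x+1/x\ge2$ for $x>0$. ∎

## 4. APPROXIMATION OF OPTIMAL SEARCH PLANS

We use the search model of [9, Section 4]. A stationary target lies in cell $j$ with probability $p_j$. If it is there, $z$ units of broad search in that cell contact it with probability $b_j(z)$. The same search produces on average $\delta_jb_j(z)$ false contacts, each of which is investigated at once, in mean time $T_j$. With

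$$e_j(z)=p_jb_j(z),\qquad c_j(z)=z+T_j\delta_jb_j(z),$$

the mean time to contact the target is $\mu(q)$.

**COROLLARY 4.1:** Let each $b_j$ be continuously differentiable and nondecreasing from $0$ to $1$. Suppose that $K=\sup_{j,z}[1+T_j\delta_jb_j'(z)]$ and $\mu^*$ are finite. Then Theorems 3.2 and 3.3 apply with $k=1$, and with $\alpha_j$ equal to $\infty$ or to any positive number for which $\exp(\alpha_jz)b_j'(z)$ is nondecreasing. If $J<\infty$ and every $b_j'$ is positive and strictly decreasing, Theorem 3.4 applies as well.

**PROOF:** Condition (1.1) is immediate. We have $r_j=p_jf_j(b_j')$, where $f_j(x)=x/(1+T_j\delta_jx)$. This function is strictly increasing, and $f_j(\theta x)\ge\theta f_j(x)$ for $0\le\theta\le1$. Hence $r_j$ inherits from $b_j'$ both the decay bound and strict monotonicity. ∎

For exponential detection, (3.6) can be replaced by a sharp bound. Let

$$R(t)=\frac t2\coth\frac t2 .$$

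This function is increasing, and $1\le R(t)\le1+t^2/12$.

**THEOREM 4.2:** Suppose that there are no false targets and that $b_j(z)=1-e^{-\alpha_jz}$ with $0<\alpha_j\le\alpha<\infty$. Then, for every $J\le\infty$ and every target distribution,

$$\bar\mu_\Delta\le R(\alpha\Delta)\,\mu^*. \tag{4.1}$$

**PROOF:** By Theorem 2.2 it is enough to prove that $\langle\bar N_i,\bar N_j\rangle\le R(\alpha\Delta)\langle N_i,N_j\rangle$ for $i\ne j$. Name the two cells so that $d=\log(p_i\alpha_i/(p_j\alpha_j))\ge0$. Since $N_j=\alpha_j^{-1}\log^+(p_j\alpha_j/\lambda)$,

$$\langle N_i,N_j\rangle=\frac{p_j}{\alpha_i}(2+d). \tag{4.2}$$

Put $R_j=R(\alpha_j\Delta)$. Let $S_j(u)$ interpolate $e^{-u}$ linearly between the multiples of $\alpha_j\Delta$, and let $I_j(u)=\int_u^\infty S_j$. Summing a geometric series shows that $I_j=R_jS_j$ at the interpolation points. Between them $I_j$ is convex and $S_j$ is linear, so $I_j\le R_jS_j=-R_jI_j'$ everywhere. Hence

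$$I_j(0)=R_j,\qquad I_j(u)\le R_je^{-u/R_j}. \tag{4.3}$$

Replace each $e_j(z)$ by $p_j[1-S_j(\alpha_jz)]$. This function agrees with $e_j$ at the grid points and is linear between them, so the replacement turns $H_j$ into $\bar H_j$.

In the modified problem, search cell $i$ alone until $\alpha_iq_i=R_id$. Thereafter search cells $i$ and $j$ together, keeping $\alpha_iq_i-\alpha_jq_j=R_id$. This allocation exhausts both cells. Lemma 2.1 and (4.3) give

$$\langle\bar N_i,\bar N_j\rangle\le X_{ij}=\frac{p_j}{\alpha_i}\bigl[R_id+R_j+e^dI_i(R_id)\bigr]\le\frac{p_j}{\alpha_i}\bigl[R_id+R_j+R_i\bigr].$$

Since $R_i,R_j\le R(\alpha\Delta)$, comparison with (4.2) finishes the proof. ∎

## 5. EXAMPLES

We first show that (3.4) cannot be improved. The examples concern the best incremental allocation, so they apply to every incremental rule.

**THEOREM 5.1:** Fix $2\le J<\infty$, $K$, Δ, the probabilities $p_j$, and numbers $\alpha_j\in(0,\infty]$. Over all regular problems with these probabilities, costs $c_j(z)=Kz$, decay bounds $\alpha_j$ and $\mu^*<\infty$,

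$$\sup(\bar\mu_\Delta-\mu^*)=K\Delta\sum(1-p_j)\varphi(\alpha_j\Delta).$$

In particular, when every $\alpha_j=\infty$, both $\bar\mu_\Delta-\mu^*$ and $\mu_\Delta-\mu^*$ have supremum $(J-1)K\Delta$.

**PROOF:** Theorems 3.2 and 3.4 give the upper bounds. For the lower bound we may rescale the costs so that $K=1$. Since $\varphi(t)\to1$ as $t\to\infty$, we may also suppose that every $\alpha_j$ is finite. We shall place nearly all the effectiveness of each cell near a rate of return at which Lemma 3.1 is exact for all the other cells.

Let $y_j=\alpha_j\Delta/(1-e^{-\alpha_j\Delta})$, so that $1<y_j<e^{\alpha_j\Delta}$. Put $B=2\max_je^{\alpha_j\Delta}$, and choose $\lambda_1>\cdots>\lambda_J>0$ so that the intervals $[\lambda_i/B,B\lambda_i]$ are disjoint. Fix $\eta>0$ with $\eta\Delta<\min\omega_j$; then $\eta<1$.

For each $j$ we construct a continuous, strictly decreasing, piecewise exponential function $\rho_j$ on $[0,\infty)$, with breaks only at grid points. It has $J$ main pieces, in the order $i=1,\ldots,J$, the first starting at $0$:

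(i) For $i\ne j$, the $i$th piece is one increment, on which $\rho_j$ takes the values $\lambda_iy_je^{-\alpha_ju}$, $0\le u\le\Delta$.

(ii) The $j$th piece, called the long piece, consists of $L_j$ increments over which $\rho_j$ falls exponentially from $(1+\eta)\lambda_j$ to $\lambda_j$.

The values on the $i$th piece lie in $[\lambda_i/B,B\lambda_i]$. Join consecutive main pieces by exponential pieces of fixed lengths, long enough that their decay rates are at most $\alpha_j$. End with an exponential tail of rate $\alpha_j$.

The integral of $\rho_j$ is $P_j+Q_jL_j$, where $Q_jL_j$ comes from the long piece and the positive constants $P_j,Q_j$ do not depend on $L_j$. For small $\varepsilon>0$, take the largest integer $L_j$ with $\varepsilon(P_j+Q_jL_j)\le p_j$. Then lower the decay rate of the tail until $\varepsilon\int\rho_j=p_j$, and set $e_j'=r_j=\varepsilon\rho_j$.

When $\varepsilon$ is small, $L_j$ is large, so the long piece also has decay rate at most $\alpha_j$. The problem is then regular with the required decay bounds. Equal sharing of effort has finite mean cost because the tails are exponential. The long piece of cell $j$ has effectiveness $p_j-O(\varepsilon)$.

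Let $i\ne j$ and $\lambda=\varepsilon\lambda_i$. The maximizer of $e_j-\lambda c_j$ lies in the $i$th piece, at the point where $e^{\alpha_ju}=y_j$. Both estimates (3.1) are equalities there, and a best grid point is an endpoint of this piece. Thus $g_j(\varepsilon\lambda_i)=\omega_j\varepsilon\lambda_i$. By (3.11),

$$g_j(\lambda)\ge\frac{\omega_j-\eta\Delta}{1+\eta}\,\lambda\qquad\text{for }\varepsilon\lambda_i\le\lambda\le(1+\eta)\varepsilon\lambda_i .$$

The measure $\nu_i$ is the image of Lebesgue measure under $r_i$, and $\bar\nu_i$ puts mass Δ at the average of $r_i$ over each increment. Because of the long piece, both $\lambda\,d\nu_i$ and $\lambda\,d\bar\nu_i$ give the displayed interval mass at least $p_i-O(\varepsilon)$. Hence

$$D_{ij}\ge\frac{(\omega_i-\eta\Delta)p_j+(\omega_j-\eta\Delta)p_i}{1+\eta}-O(\varepsilon).$$

Use (3.10), let $\varepsilon\to0$, and then let $\eta\to0$. ∎

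**EXAMPLE 5.2:** We show that (1.5) is asymptotically attained. Take $c_j(z)=z$ and $\Delta=1$. For positive integers $a,b$ put $\rho=1/(a+b)$. Let $e_1(z)=\rho\min(z,a)$, and let $b$ further cells have $e_j(z)=\rho\min(z/\varepsilon,1)$, where $0<\varepsilon<1$.

Then $G=\rho(a+b^2+2b)/2$. On $(0,\rho)$ we have $\bar N_1=a$ and $\bar N_j=1$ for $j>1$, and these functions vanish elsewhere. As $\varepsilon\to0$,

$$\mu^*\to\rho a^2/2,\qquad\bar\mu_\Delta\to\rho[(a+b)^2-b]/2 .$$

The first limit follows from $\mu^*\ge m_1$ and from the allocation which exhausts the small cells first. The second follows from (2.4). Now let $b\to\infty$ with $a/b\to\tau\in(0,\infty)$, taking $\varepsilon$ small enough at each stage. Then $\mu^*/G\to\tau^2$ and $\bar\mu_\Delta/G\to(1+\tau)^2$, so the ratio of the two sides of (1.5) tends to $1$.

**EXAMPLE 5.3:** We show that the exponent in Theorem 3.3 cannot be raised. Take $c_j(z)=z$ and $e_1(z)=\frac12(1-e^{-z})$. For $j\ge2$ let $p_j$ be proportional to $j^{-\gamma}$, with $\gamma>1$ and total $\frac12$, and let $e_j(z)=p_j(1-e^{-2z/p_j})$. This problem is regular, and the allocation $q_j(s)=p_js$ shows that $\mu^*\le2$. If $\gamma\le2$, then $G=\infty$, so the first case of Theorem 3.3 does occur.

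Let $\gamma>2$, so that $G<\infty$. If $j\ge2$, $p_j\le\Delta/4$ and $\frac14\le\lambda\le\frac12$, then $\bar H_j(\lambda)=0$, while the choice $z=p_j/2$ gives $H_j(\lambda)\ge p_j/3$. Since $d\nu_1=d\lambda/\lambda$ on $(0,\frac12)$, it follows that $D_{1j}\ge(p_j/3)\log2$. By (3.10), for small Δ,

$$\bar\mu_\Delta-\mu^*\ge\frac{\log2}{3}\sum_{p_j\le\Delta/4}p_j\ge c\,\Delta^{1-1/\gamma},$$

where $c>0$ depends only on $\gamma$. The exponent approaches $\frac12$ as $\gamma\downarrow2$.

In this example $r_j(0)=2>r_1(0)$ for every $j\ge2$. Stone's rule therefore never searches cell $1$, and $\mu_\Delta=\infty$ for every Δ. Thus that rule cannot replace the block rule in Theorem 3.3.

**EXAMPLE 5.4:** The example of [9, Section 5] has $p_j=1/J$, $b_j(z)=1-e^{-Jz}$ and no false targets. The cyclic plan considered there follows the block rule, and Stone's computation gives

$$\mu^*=1,\qquad\bar\mu_\Delta=\frac1J+\frac{J-1}{J}R(J\Delta).$$

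Here $\alpha=J$. Letting $J\to\infty$ with $J\Delta=t$ fixed, we see that the factor in (4.1) is best possible for every value of $\alpha\Delta$. For fixed $J\ge2$, the penalty is asymptotic to $J(J-1)\Delta^2/12=2\kappa\Delta^2$, so the upper limit in Theorem 3.5 is attained.

When $K=k$, this example also shows that (3.6) is asymptotically exact as $\alpha\Delta\to\infty$, since both factors are asymptotic to $\alpha\Delta/2$. As $\alpha\Delta\to0$, it shows that the order $(\alpha\Delta)^2$ of the relative penalty in (3.6) is correct. We have not determined the best coefficient of $(\alpha\Delta)^2$ for general problems with $K=k$ and decay bound $\alpha$; the results above place it between $1/12$ and $\sqrt2/8$.
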